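\documentclass[10pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ap}{\textup{AP}}
\newcommand{\dl}{\textup{DL}}
\newcommand{\depth}{\textup{depth}}
\newcommand{\tq}{{\,:\,}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\rev}[1]{{#1^\textup{R}}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{observation}[proposition]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the strength of parametric Desrochers--Laporte formulations\\ against undirected subtours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angulo and Mor\'an embedded the Desrochers--Laporte formulation of the asymmetric traveling salesman problem in a parametric family, and proposed to combine several of its members. We determine how much such combinations can achieve against undirected subtours, which are the relevant ones when costs are symmetric. Every single member has the same image in the space of edge variables, namely a fractional 2-matching relaxation. For $t\geq2$ members and a large number $n$ of nodes, the best margin by which all undirected subtours avoiding the depot can be cut off simultaneously is of order $\min\{2^{-\Theta(n/t)},\,t/(n\log n)\}$. Thus an inverse polynomial margin requires $\Omega(n/\log n)$ members, although one flow formulation provides it. The exponential decay persists, up to a polynomial factor, for any $t$ valid systems of inequalities $u_i-u_j+\alpha x_{ij}+\beta x_{ji}\leq\gamma$ on the non-depot nodes, each with its own variables $u$ and with arbitrary real coefficients. The exponential bounds use a result of Kane, Lovett and Rao that arose in coding theory.
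\end{abstract}

\section{Introduction}

Consider the complete directed graph $G=(N,A)$ with $N=\{1,\ldots,n\}$ and $n\geq4$, and call node 1 the \emph{depot}. In the Asymmetric Traveling Salesman Problem (ATSP) one looks for a cheapest \emph{tour}, that is, a cheapest cycle through all nodes. Its usual integer programming formulations start from the assignment polytope
$$P_\ap=\Big\{x\in\RR^A_+\tq \sum_{j\neq i}x_{ij}=\sum_{j\neq i}x_{ji}=1\ \textup{for all}\ i\in N\Big\}$$
and add constraints that exclude shorter cycles, called \emph{subtours}.

These formulations are also used when costs are symmetric. The cost of $x$ then depends only on the sums $x_{ij}+x_{ji}$. A linear relaxation may cut off both orientations of a subtour and still keep a convex combination of the two, which has the same cost. In this paper, we quantify this effect for the parametric Desrochers--Laporte formulations of Angulo and Mor\'an~\cite{AM}.

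\paragraph{Notation:} As in \cite{AM}, $N_1=N\setminus\{1\}$, $A_1$ is the set of arcs within $N_1$, $\CC_1$ is the set of directed cycles in $A_1$, and $\rev C$ is the reverse of $C$. We put $m=n-1$ and $\CC_1^*=\{C\in\CC_1\tq|C|\geq3\}$. For a vector $a$ and a set of arcs $B$, we write $a(B)=\sum_{ij\in B}a_{ij}$. The transpose of $d$ is given by $d^\top_{ij}=d_{ji}$. Logarithms are in base 2, and ``$n$ is large'' means that $n$ exceeds an absolute constant.

Let $E$ be the set of unordered pairs of nodes, or \emph{edges}, and define $\sigma:\RR^A\to\RR^E$ by $\sigma(x)_{\{i,j\}}=x_{ij}+x_{ji}$. A \emph{2-factor} is a set $F\subseteq E$ with exactly two edges at each node. We denote by $x^F\in P_\ap$ the vector with value $\frac12$ on both arcs of each edge of $F$. In particular, for an undirected tour $T$, the vector $x^T$ is the average of its two orientations. For each $C\in\CC_1^*$ with $|C|\leq n-3$, we fix a cycle $\tilde C$ through the remaining nodes and let $F(C)$ be the 2-factor formed by the edges of $C$ and $\tilde C$.

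\subsection{Classic and parametric formulations}

The Miller--Tucker--Zemlin (MTZ) formulation \cite{MTZ} excludes subtours by means of node potentials $u_i$, $i\in N_1$. The Desrochers--Laporte (DL) formulation \cite{DL} is obtained from it by lifting. Their projections onto the $x$-variables are given in \cite{PS} and \cite{BG}, and disaggregated versions are studied in \cite{GP}.

Angulo and Mor\'an \cite{AM} replace the constants in these formulations by parameters. Let
$$\overline D=\{d\in\RR^{A_1}_+\tq d(C)\leq1\ \textup{for all}\ C\in\CC_1\},$$
and let $D$ consist of the positive vectors in $\overline D$. The $d$-DL formulation adds to $P_\ap$ the constraints
\begin{equation}\label{eq:dl}
u_i-u_j+x_{ij}+(1-d_{ij}-d_{ji})x_{ji}\leq1-d_{ij}\quad\textup{for all}\ ij\in A_1,
\end{equation}
with no bounds on $u$. Its projection onto the $x$-variables is denoted $P_\dl(d)$. For $D'\subseteq\overline D$ we write $P_\dl(D')=\bigcap_{d\in D'}P_\dl(d)$, which corresponds to using one copy of $u$ for each $d\in D'$.

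It is shown in \cite{AM} that different parameters can give incomparable formulations, and that the \emph{closure} $P_\dl(D)=P_\dl(\overline D)$ is already obtained from the $\Theta(n^2)$ canonical vectors. The final section of \cite{AM} suggests starting with one member of a family and adding further ones. This raises the question of what a given number of members can achieve.

\subsection{The depth of a relaxation}

\begin{definition}[Deficit, depth]
The \emph{deficit} of $x\in P_\ap$ on a cycle $C\in\CC_1^*$ is
$$w_x(C)=\sum_{ij\in C}(1-x_{ij}-x_{ji}).$$
The \emph{depth} of a nonempty polytope $P\subseteq P_\ap$ is $\depth(P)=\min\{w_x(C)\tq x\in P,\ C\in\CC_1^*\}$. We let
$$\Delta(n,t)=\sup\{\depth(P_\dl(D'))\tq D'\subseteq\overline D,\ 1\leq|D'|\leq t\}.$$
\end{definition}

Thus the depth is the largest $\delta$ for which $P$ satisfies all undirected cycle inequalities $\sum_{ij\in C}(x_{ij}+x_{ji})\leq|C|-\delta$ with $C\in\CC_1^*$. The convex hull of the tours has depth 1, and the DL closure has depth at least $\frac12$ (Observation~\ref{obs:closure}). The single-commodity flow formulation \cite{GG} has depth at least $3/m$, because its solutions put weight at most $|S|-|S|/m$ on the arcs within any $S\subseteq N_1$ \cite{PS}.

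If $P_\dl(D')$ has positive depth, then every integer point of $\sigma(P_\dl(D'))$ is a tour. In that case it suffices to require integrality of the edge variables.

\subsection{Our results and organization of the paper}

\begin{enumerate}
\item {\bf One formulation.} For every $d\in\overline D$, the set $\sigma(P_\dl(d))$ is the same fractional 2-matching polytope (Theorem~\ref{thm:one}). On symmetric instances the choice of $d$ has no effect on the linear programming bound, even if it is made after seeing the costs.

\item {\bf Several formulations.} There are constants $c_0,c_1,c_2,c_3>0$ such that, for large $n$ and all $t\geq2$,
\begin{equation}\label{eq:main}
c_1\min\Big\{2^{-c_2n/t},\frac{t}{n\log n}\Big\}\leq\Delta(n,t)\leq c_3\min\Big\{2^{-c_0n/t},\frac{t}{n\log n}\Big\}
\end{equation}
(Theorem~\ref{thm:main}). Two members suffice for positive depth. Depth $n^{-O(1)}$ is possible exactly when $t=\Omega(n/\log n)$, and constant depth exactly when $t=\Omega(n\log n)$.

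\item {\bf Arbitrary coefficients.} Replace \eqref{eq:dl} by any inequalities $u_i-u_j+\alpha x_{ij}+\beta x_{ji}\leq\gamma$, $ij\in A_1$, that keep all tours feasible. For large $n$, any $t$ such systems, each with its own copy of $u$, have depth at most $2n^{5/2}2^{-c_0n/(2t)}$ (Theorem~\ref{thm:general}). If their coefficients are integers and they exclude all disconnected 2-factors, then some coefficient has absolute value at least $2^{c_0n/t}/(16n)$ (Corollary~\ref{cor:bigM}).
\end{enumerate}

The last two results concern a fixed collection of formulations, which has to deal with all subtours at once. For each such collection, the upper bounds are witnessed by the linear programming bound of a symmetric instance with costs 1 and 2 (Corollary~\ref{cor:costs}).

The closest earlier work on the combinatorial side comes from maximally recoverable codes. Gopalan et al.~\cite{GHK} asked for edge labelings of $K_{k,k}$ in which every cycle has a nonzero sum. Kane, Lovett and Rao \cite{KLR} proved that a group of labels of size $2^{\Theta(k)}$ is necessary and sufficient, and Coregliano and Jeronimo \cite{CJ} improved the base in the lower bound. We use the main technical proposition of \cite{KLR} without reproving it, and our construction adapts their halving recursion. What is new here is the connection with subtour elimination, the two-sided estimate \eqref{eq:main} for every $t\geq2$, and the treatment of real coefficients of unrelated magnitudes.

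Section~\ref{sec:prelim} collects the tools. Sections~\ref{sec:one}, \ref{sec:several} and~\ref{sec:general} contain the three results in the order above, and Section~\ref{sec:costs} compares linear programming bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Potential systems and their projections}

\begin{definition}[Potential system]
A \emph{potential system} consists, for each $ij\in A_1$, of a finite nonempty list of inequalities $u_i-u_j+\alpha x_{ij}+\beta x_{ji}\leq\gamma$, each with its own real coefficients. We write the list as $u_i-u_j\leq f_{ij}(x_{ij},x_{ji})$, where $f_{ij}$ is a minimum of affine functions and hence concave. Let $P(f)$ be the set of $x\in P_\ap$ for which the system has a solution $u\in\RR^{N_1}$. The system is \emph{valid} if $P(f)$ contains every directed tour.
\end{definition}

Difference constraints are solvable exactly when there is no negative cycle. As in \cite[Lemma~9]{AM}, it follows that $x\in P_\ap$ belongs to $P(f)$ if and only if
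\begin{equation}\label{eq:proj}
f(x;C):=\sum_{ij\in C}f_{ij}(x_{ij},x_{ji})\geq0\quad\textup{for all}\ C\in\CC_1.
\end{equation}
For the system \eqref{eq:dl} this reads as follows.

\begin{lemma}[{\cite[Proposition~20]{AM}}]\label{lem:proj}
Let $d\in\overline D$. A point $x\in P_\ap$ belongs to $P_\dl(d)$ if and only if $x_{ij}+x_{ji}\leq1$ for all $ij\in A_1$ and
\begin{equation}\label{eq:cycle}
w_x(C)\geq d(C)-\sum_{ij\in C}(d_{ij}+d_{ji})x_{ji}\quad\textup{for all}\ C\in\CC_1^*.
\end{equation}
\end{lemma}

The right-hand side of \eqref{eq:cycle} is at most 1, so the inequality holds whenever $w_x(C)\geq1$. In particular, \eqref{eq:dl} is a valid potential system for all $d\in\overline D$.

\subsection{Cycles with small circulation}

We call $a\in\RR^{A_1}$ \emph{normalized} if $a^\top=-a$ and $\sum_{ij\in B}|a_{ij}|\leq1$ for every set $B$ of node-disjoint arcs.

\begin{observation}\label{obs:norm}
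If $d\in\overline D$, then $a=d-d^\top$ is normalized.
\end{observation}
\begin{proof}
Orient the arcs of $B$ so that $a$ is nonnegative on them. They lie on a common cycle $C\in\CC_1$, and so $a(B)\leq d(B)\leq d(C)\leq1$.
\end{proof}

We give two ways of finding a cycle on which $t$ normalized vectors all have a small sum. The first one rests on the following result.

\begin{proposition}[{\cite[Proposition~3.1]{KLR}}]\label{prop:klr}
There is a constant $\kappa>1$ with the following property. Let $k\geq3$ be odd and let $\mathcal A$ be a nonempty set of permutations of $k$ elements, all of the same sign. Suppose that for every even $r$ with $0<r<k$, and any two $r$-tuples $J,J'$ of distinct elements, the fraction of $\pi\in\mathcal A$ with $\pi(J)=J'$ is less than $\kappa^r(k-r)!/k!$. Then there are $\pi,\pi'\in\mathcal A$ such that $\pi^{-1}\pi'$ is a cycle of length $k$.
\end{proposition}

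Set $c_0=(\log\kappa)/40$. The next proof uses the density increment argument of \cite{KLR}, with the control on the length observed in \cite[Lemma~4.3]{CJ}. The length will be essential in Section~\ref{sec:general}.

\begin{lemma}\label{lem:long}
Let $n$ be large and let $a^1,\ldots,a^t$ be normalized. Then there is $C\in\CC_1^*$ with $(n+1)/2\leq|C|\leq n-3$ and $|a^s(C)|\leq4\cdot2^{-c_0n/t}$ for all $s$.
\end{lemma}
\begin{proof}
Let $k$ be the largest odd integer with $2k\leq n-3$, so that $2k\geq n-6$. Fix disjoint sets $L,R\subseteq N_1$ of size $k$, and identify bijections $\pi:L\to R$ with permutations. The numbers $\phi^s(\pi)=\sum_{i\in L}a^s_{i\pi(i)}$ lie in $[-1,1]$. Split $[-1,1]$ into $q=\lfloor2^{c_0n/t}\rfloor$ intervals of equal length. Classify each $\pi$ by its sign and by the intervals containing $\phi^1(\pi),\ldots,\phi^t(\pi)$. The largest class $\mathcal A$ satisfies
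$$|\mathcal A|/k!\geq\tfrac12q^{-t}\geq\tfrac12\kappa^{-n/40}\geq\kappa^{-k/10}.$$

Let $r$ be the largest even integer with $0\leq r<k$ for which there are $r$-tuples $J,J'$ of distinct elements such that $\mathcal A'=\{\pi\in\mathcal A\tq\pi(J)=J'\}$ has size at least $\kappa^{r-k/10}(k-r)!$. The value $r=0$ qualifies, and $|\mathcal A'|\leq(k-r)!$ gives $r\leq k/10$. By the maximality of $r$, the set $\mathcal A'$, viewed as a set of permutations of the other $k-r$ elements, satisfies the hypotheses of Proposition~\ref{prop:klr}.

Let $\pi,\pi'\in\mathcal A'$ be given by that proposition. The arcs from $i$ to $\pi(i)$ and from $\pi'(i)$ to $i$, for $i\in L$ not in $J$, form one cycle $C$. Its length is $2(k-r)\geq0.9(n-6)\geq(n+1)/2$. Finally, $|a^s(C)|=|\phi^s(\pi)-\phi^s(\pi')|\leq2/q\leq4\cdot2^{-c_0n/t}$.
\end{proof}

For $t$ of order $n$ and above, cycles of length four give a better bound.

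\begin{lemma}\label{lem:short}
Let $n$ be large and let $a^1,\ldots,a^t$ be normalized. Then there is $C\in\CC_1^*$ with $|C|=4$ and $|a^s(C)|\leq512\,t/(m\log m)$ for all $s$.
\end{lemma}
\begin{proof}
For each $s$, build a matching on $N_1$ greedily, in nonincreasing order of $|a^s_{ij}|$. Let $p^s_i=|a^s_{ij}|$ if $i$ is matched to $j$, and $p_i^s=0$ if $i$ is unmatched. Then $\sum_ip^s_i\leq2$, and $|a^s_{ij}|\leq\max\{p^s_i,p^s_j\}$ for all $ij\in A_1$. At least $m/2$ nodes satisfy $\sum_sp^s_i\leq4t/m$. Among them, choose disjoint sets $L,R$ of size $k=\lfloor m/4\rfloor$. For $i\in L$ and $j\in R$, write $a^s_{ij}=\lambda^s_{ij}+\nu^s_{ij}$ with $|\lambda^s_{ij}|\leq p^s_i$ and $|\nu^s_{ij}|\leq p^s_j$.

Let $\epsilon=64t/(m\log m)$. The \emph{type of $ij$ at $i$} is the vector $(\lambda^s_{ij}/\epsilon)_{s\leq t}$ with its entries rounded toward zero. The \emph{type of $ij$ at $j$} is defined in the same way from $\nu$. The number of possible types at a node $v\in L\cup R$ is at most
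$$\prod_s\big(1+2\lfloor p^s_v/\epsilon\rfloor\big)\leq3^{\sum_sp^s_v/\epsilon}\leq3^{(\log m)/16}\leq m^{1/8}.$$
Number the types at each node, and color $ij$ by the ordered pair of the numbers of its two types. There are at most $m^{1/4}$ colors, so some color has $\Omega(k^{7/4})$ edges. A subgraph of $K_{k,k}$ without a 4-cycle has $O(k^{3/2})$ edges \cite{KST}. Hence there is a monochromatic cycle $C$ visiting $i,j,i',j'$ in this order, with $i,i'\in L$. We have
$$a^s(C)=(\lambda^s_{ij}-\lambda^s_{ij'})+(\lambda^s_{i'j'}-\lambda^s_{i'j})+(\nu^s_{ij}-\nu^s_{i'j})+(\nu^s_{i'j'}-\nu^s_{ij'}).$$
At each node of $C$ the two incident edges have the same type. Each of the four differences is therefore at most $2\epsilon$ in absolute value.
\end{proof}

\section{A single $d$-DL formulation}\label{sec:one}

Consider the fractional 2-matching polytope without upper bounds at the depot,
$$Y=\Big\{y\in\RR^E_+\tq\sum_{e\ni i}y_e=2\ \textup{for all}\ i\in N,\quad y_e\leq1\ \textup{for all}\ e\subseteq N_1\Big\}.$$
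If $d=d^\top$, as in the classic DL formulation, splitting each $y_e$ equally between its two arcs gives a point of $P_\dl(d)$. For other parameters the equal split can be infeasible, but a suitable unequal one always exists.

\begin{theorem}\label{thm:one}
For every $d\in\overline D$, we have that $\sigma(P_\dl(d))=Y$. In particular, $\Delta(n,1)=0$ for $n\geq6$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:proj} gives $\sigma(P_\dl(d))\subseteq Y$. For the converse, consider the vectors $z\in\RR^A_+$ with all in-degrees and out-degrees equal to 2 and with $z\leq1$ on $A_1$. They form a capacitated transportation polytope, which is integral, and $z\mapsto\sigma(z)/2$ maps it onto $Y$. By convexity, it suffices to treat a half-integral $y\in Y$.

Write $\bar y_e=1-y_e$. Call an undirected cycle in $N_1$ \emph{critical} if the sum of $\bar y$ over its edges is less than 1. On such a cycle $\bar y$ vanishes, except possibly for one edge with $\bar y_e=\frac12$.

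We claim that distinct critical cycles $C,C'$ are edge-disjoint. Otherwise, take a maximal common path with at least one edge, and let $p\neq q$ be its ends. At $p$ there are three distinct edges $e\in C\cap C'$, $g\in C\setminus C'$ and $g'\in C'\setminus C$. The degree equation gives $\bar y_e+\bar y_g+\bar y_{g'}\geq1$, while criticality gives $\bar y_e+\bar y_g\leq\frac12$ and $\bar y_e+\bar y_{g'}\leq\frac12$. Hence $\bar y_g=\bar y_{g'}=\frac12$. The same holds at $q$. Each cycle has only one fractional edge, so $g=\{p,q\}=g'$, a contradiction.

Start from $x_{ij}=y_{\{i,j\}}/2$. Orient each critical cycle $C$, and put $w=w_x(C)$, $a=d(C)$ and $b=d(\rev C)$. We add a number $\theta$ to $x$ on $C$ and subtract it on $\rev C$, where $|\theta|\leq\theta_0:=(1-w)/2$. Every edge of $C$ has $y_e\geq1-w$, so this keeps $x\in P_\ap$ and $\sigma(x)=y$. By the claim, $\theta$ can be chosen independently for each critical cycle. The right-hand sides of \eqref{eq:cycle} for $C$ and $\rev C$ become
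$$\pm\varphi(\theta)+\frac12\sum_{ij\in C}(d_{ij}+d_{ji})\bar y_{\{i,j\}},\qquad\textup{where}\quad\varphi(\theta)=\frac{a-b}2+\theta(a+b).$$
Since $d_{ij}+d_{ji}\leq1$, both inequalities hold if $|\varphi(\theta)|\leq w/2$. Now
$$\varphi(-\theta_0)=\frac w2a-\Big(1-\frac w2\Big)b\leq\frac w2\qquad\textup{and}\qquad\varphi(\theta_0)=\Big(1-\frac w2\Big)a-\frac w2b\geq-\frac w2.$$
As $\varphi$ is continuous and nondecreasing, a suitable $\theta$ exists. All other cycles of $\CC_1^*$ have deficit at least 1, and so $x\in P_\dl(d)$.

For the last assertion, take for $y$ the incidence vector of $F(C)$, where $C$ is a triangle.
\end{proof}

\section{Intersections of $d$-DL formulations}\label{sec:several}

\subsection{Depth and imbalance}

The \emph{imbalance} of $d$ on $C$ is $I_d(C)=d(C)-d(\rev C)$. For finite nonempty $D'\subseteq\overline D$, let $I_{D'}(C)=\max_{d\in D'}|I_d(C)|\leq1$. The next proposition shows that imbalances control the depth. Its first part perturbs a point with value $\frac12$ on both orientations of a cycle. Points of this kind are used in \cite[Section~6]{AM} to separate two closures.

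\begin{proposition}\label{prop:imbalance}
Let $D'\subseteq\overline D$ be finite and nonempty, and let $C\in\CC_1^*$.
\begin{enumerate}
\item If $|C|\leq n-3$, then there is $x\in P_\dl(D')$ with $w_x(C)=I_{D'}(C)$. Moreover, $\sigma(x)$ has total weight $2I_{D'}(C)$ outside $F(C)$.
\item If $D'$ is closed under transposition, then $w_x(C)\geq I_{D'}(C)/2$ for all $x\in P_\dl(D')$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $F=F(C)$ and let $v$ be a node of $C$. Delete from $F$ the two edges at $v$ and two edges of $\tilde C$. Insert $v$ in one of the gaps of $\tilde C$ and the path $C-v$ in the other. This gives a tour $T$ with four edges outside $F$ and with $w_{x^T}(C)=2$. Put $\epsilon=I_{D'}(C)/2$ and $x=(1-\epsilon)x^F+\epsilon x^T$. Only the feasibility of $x$ remains to be checked.

Fix $d\in D'$. Clearly $\sigma(x)\leq1$ on all edges, and $x^T\in P_\dl(d)$. A cycle in $\CC_1^*\setminus\{C,\rev C\}$ uses an edge outside $F$. Thus $x^F$ has deficit at least 1 on it, and \eqref{eq:cycle} holds for $x^F$ and for $x$. For $C$ and $\rev C$, the slack in \eqref{eq:cycle} is $\mp I_d(C)/2\geq-\epsilon$ at $x^F$, and it is at least 1 at $x^T$. At $x$ it is therefore at least $-(1-\epsilon)\epsilon+\epsilon\geq0$.

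2. Since $I_{d^\top}=-I_d$, there is $d\in D'$ with $I_d(C)=I_{D'}(C)$. Adding \eqref{eq:cycle} for $(d,C)$ and for $(d^\top,\rev C)$, we obtain
$$2w_x(C)\geq2d(C)-\sum_{ij\in C}(d_{ij}+d_{ji})(x_{ij}+x_{ji})\geq d(C)-d(\rev C).\qedhere$$
\end{proof}

\begin{observation}\label{obs:closure}
Part 2, applied to the set of canonical vectors, shows that the closure $P_\dl(\overline D)$ has depth at least $\frac12$.
\end{observation}

\subsection{Constructing parameters with nonzero imbalances}

The construction below examines the nodes one bit at a time. As in \cite[Section~2]{KLR}, a cycle that escapes detection on the first bits is confined to fewer nodes, so that later bits need fewer coordinates. We then pack several coordinates into one parameter vector. To keep the denominators small, we pack less at later bits and stop the halving at a suitable point.

\begin{proposition}\label{prop:construction}
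Let $n$ be large and let $\tau\geq1$ be an integer. Put $\rho=m/\tau$ and $\ell=\lceil\log m\rceil$. There are a positive integer $M\leq2^{54}\max\{2^{50\rho},\rho\ell\}$ and a set $D'\subseteq\overline D\cap\frac1M\ZZ^{A_1}$ with $|D'|\leq\tau$ such that $I_{D'}(C)\geq1/M$ for all $C\in\CC_1^*$.
\end{proposition}
\begin{proof}
Label the nodes of $N_1$ with distinct binary strings of length $\ell$. We write $i[k]$ for the $k$-th bit of $i$, $i[<k]$ for its first $k-1$ bits, and $i[\geq k]$ for the remaining ones. Let $g,r_1,\ldots,r_\ell$ be positive integers, to be chosen below, and put $\bar k=\min\{k,g\}$.

\emph{Classes.} For each \emph{level} $k\in\{1,\ldots,\ell\}$, we partition $A_1$ into classes. The class of $ij$ is determined by the string $i[\geq\bar k]$ and by whether $i[<k]\leq j[<k]$ in lexicographic order. There are at most $2^{\ell-\bar k+2}\leq8m2^{-\bar k}$ classes. For a class $K$ of level $k$, let
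$$e^{k,K}_{ij}=\begin{cases}2^{1-\bar k}\,j[k]&ij\in K\\0&ij\notin K.\end{cases}$$
The arcs of $K$ have at most $2^{\bar k-1}$ different tails, so $e^{k,K}\in\overline D$.

Fix $C\in\CC_1^*$, and let $i^+$ and $i^-$ be the successor and the predecessor of a node $i$ on $C$. Then $I_d(C)=\sum_i(d_{ii^+}-d_{ii^-})$, where $i$ runs over the nodes of $C$. Let $k^*$ be the least $k$ such that $i^+[k]\neq i^-[k]$ for some node $i$ of $C$. It exists because $i^+\neq i^-$.

Let $k\leq k^*$. Then $i^+[<k]=i^-[<k]$ for all nodes $i$ of $C$. Hence the arcs $ii^+$ and $ii^-$ lie in the same class $K(i)$ of level $k$, and the strings $i[<k]$ alternate along $C$ between two values, possibly equal.

The classes $K(i)$ are pairwise distinct. Indeed, if two nodes $i\neq j$ of $C$ satisfy $i[\geq\bar k]=j[\geq\bar k]$, then $i[<k]\neq j[<k]$. The neighbors of $i$ then begin with $j[<k]$, and those of $j$ begin with $i[<k]$. The two lexicographic comparisons thus have opposite outcomes.

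Consequently, for $k\leq k^*$, the imbalance of $e^{k,K}$ on $C$ is $2^{1-\bar k}(i^+[k]-i^-[k])$ if $K=K(i)$ for some $i$, and it is zero otherwise.

\emph{Blocks.} Group the classes of level $k$ into as few blocks of size at most $r_k$ as possible. To a block $K_1,\ldots,K_r$ we associate the \emph{block vector} $\sum_{p=1}^r2^{-p}e^{k,K_p}\in\overline D$. Its entries are integer multiples of
$$\eta_k=2^{1-\bar k-r_k}.$$
A sum $\sum_p2^{-p}\xi_p$ with $\xi_p\in\{-1,0,1\}$ vanishes only if all $\xi_p$ do. We conclude:
\begin{itemize}
\item[$(*)$] All block vectors of levels below $k^*$ have zero imbalance on $C$. Some block vector of level $k^*$ has imbalance at least $\eta_{k^*}$ in absolute value.
\end{itemize}

\emph{Case 1: $\tau\geq4\ell$.} Let $g$ be the least positive integer with $2^g\geq32\rho\ell$, so that $2^g\leq\max\{2,64\rho\ell\}$. Put $r_k=\lceil48\rho(2/3)^k\rceil$ for $k<g$, and $r_k=1$ for $k\geq g$. Let $D'$ consist of all block vectors, and let $M=\max_k1/\eta_k$. This is a common denominator, since all $\eta_k$ are powers of two. By $(*)$ we have $I_{D'}(C)\geq1/M$. Moreover,
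$$|D'|\leq\ell\cdot8m2^{-g}+\ell+\sum_{k\geq1}\frac{8m2^{-k}}{48\rho(2/3)^k}\leq\frac\tau4+\frac\tau4+\frac\tau2=\tau.$$

It remains to bound $M$. For $k\geq g$ we have $1/\eta_k=2^g$. For $k<g$ we have $\log(1/\eta_k)\leq\psi(k):=k+48\rho(2/3)^k$. By convexity, $\psi(k)\leq\max\{\psi(0),\psi(g)\}$, where $\psi(0)=48\rho$. If $\rho\leq\ell$, then $(3/2)^g\geq2^{g/2}\geq\rho$, and so $\psi(g)\leq g+48$. If $\rho>\ell$, then $2^g\leq64\rho^2$, and so $g\leq6+2\rho$ and $\psi(g)\leq6+50\rho$. Altogether,
$$M\leq2^{48}\max\{2^{50\rho},2^g\}\leq2^{54}\max\{2^{50\rho},\rho\ell\}.$$

\emph{Case 2: $\tau<4\ell$.} Put $g=\ell$ and $r_k=\lceil8\rho2^{-k}\rceil$. Each level then has at most $\tau$ block vectors. Call them $d^{k,1},\ldots,d^{k,\tau}$, adding zero vectors if needed. Let $\omega_1=\frac12$ and $\omega_{k+1}=\omega_k\eta_k/4$. We let $D'$ consist of the vectors
$$d^s=\sum_{k=1}^\ell\omega_kd^{k,s}\in\overline D,\qquad s=1,\ldots,\tau,$$
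which have the common denominator $M=1/\omega_{\ell+1}$. By $(*)$, and since imbalances are at most 1 in absolute value, some $s$ satisfies
$$|I_{d^s}(C)|\geq\omega_{k^*}\eta_{k^*}-\sum_{k^*<k\leq\ell}\omega_k\geq4\omega_{k^*+1}-2\omega_{k^*+1}\geq1/M.$$
Finally, $\log M=1+\sum_{k=1}^\ell(k+r_k+1)\leq8\rho+O(\ell^2)\leq9\rho$, because $\rho>m/(4\ell)$ and $n$ is large.
\end{proof}

\subsection{The depth of $t$ formulations}

\begin{theorem}\label{thm:main}
There are constants $c_1,c_2,c_3>0$ such that, for large $n$ and every $t\geq2$,
$$c_1\min\Big\{2^{-c_2n/t},\frac{t}{n\log n}\Big\}\leq\Delta(n,t)\leq c_3\min\Big\{2^{-c_0n/t},\frac{t}{n\log n}\Big\}.$$
The same holds if the parameters are restricted to $D$.
\end{theorem}
\begin{proof}
Let $D'\subseteq\overline D$ with $1\leq|D'|\leq t$. By Observation~\ref{obs:norm}, we can apply Lemmas~\ref{lem:long} and~\ref{lem:short} to the vectors $d-d^\top$, $d\in D'$. They yield $C\in\CC_1^*$ with $|C|\leq n-3$ and
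\begin{equation}\label{eq:smallimb}
I_{D'}(C)\leq\min\Big\{4\cdot2^{-c_0n/t},\frac{512\,t}{m\log m}\Big\}\leq c_3\min\Big\{2^{-c_0n/t},\frac{t}{n\log n}\Big\}.
\end{equation}
Part 1 of Proposition~\ref{prop:imbalance} gives the upper bound.

For the lower bound, apply Proposition~\ref{prop:construction} with $\tau=\lfloor t/2\rfloor$, so that $\rho\leq3n/t$, and add the transposes of the vectors obtained. By part 2 of Proposition~\ref{prop:imbalance}, the resulting depth is at least $1/(2M)$, which is of the required order.

To obtain parameters in $D$, average each vector with the constant vector with entries $1/m$. This halves all imbalances, and the set remains closed under transposition.
\end{proof}

\section{Arbitrary potential systems}\label{sec:general}

The formulations \eqref{eq:dl} use the same big-$M$ constant on all arcs, which is why Observation~\ref{obs:norm} holds. One could hope to avoid the exponential decay by other liftings, or by constants of very different sizes on different arcs. We now show that this is not possible. The idea is that any two long cycles meet, so the long cycles that a system cuts off well all have violations of comparable size.

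\subsection{Consequences of validity}

For a valid potential system $f$, put
$$h_{ij}=f_{ij}(\tfrac12,\tfrac12)\qquad\textup{and}\qquad M_{ij}=f_{ij}(0,0)-h_{ij}.$$
For every undirected tour $T$ we have $x^T\in P(f)$ by convexity. Thus \eqref{eq:proj} gives
\begin{equation}\label{eq:tour}
f(x^T;Z)=h(Z)+\sum_{ij\in Z,\ \{i,j\}\notin T}M_{ij}\geq0\quad\textup{for all}\ Z\in\CC_1.
\end{equation}

Let $C\in\CC_1^*$ with $|C|\leq n-3$. Given an edge $\{p,q\}$ of $C$ and a neighbor $v$ of the depot on $\tilde C$, we obtain a tour from $F(C)$ by replacing $\{p,q\}$ and $\{1,v\}$ with $\{1,p\}$ and $\{q,v\}$. We call it a \emph{patching} at $\{p,q\}$. Within $N_1$ it differs from $F(C)$ only on $\{p,q\}$ and $\{q,v\}$.

\begin{lemma}\label{lem:valid}
Every valid potential system satisfies the following:
\begin{enumerate}
\item $h_{ij}+h_{ji}\geq0$ for all $ij\in A_1$.
\item $M_e\geq-h(Z)$ for all $Z\in\CC_1^*$ and $e\in Z$.
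\item If $C\in\CC_1^*$ and $|C|\leq n-3$, then $f(x^{F(C)};Z)\geq0$ for all $Z\in\CC_1\setminus\{C,\rev C\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Apply \eqref{eq:tour} to $Z=\{ij,ji\}$ and a tour containing $\{i,j\}$.

2. Apply \eqref{eq:tour} to a tour containing the path $Z-e$. Since $|Z|<n$, this tour omits the edge of $e$.

3. It suffices to find a patching that agrees with $F(C)$ on the edges of $Z$. Some edge $\{p,q\}$ of $C$ is not used by $Z$. Let $v,v'$ be the two neighbors of the depot on $\tilde C$. If $Z$ omits one of the four edges between $\{p,q\}$ and $\{v,v'\}$, the corresponding patching works. Otherwise, $Z$ is the 4-cycle formed by these edges. In that case, choose an edge $\{p',q'\}$ of $C$ with $q'\notin\{p,q\}$. Then $Z$ uses neither $\{p',q'\}$ nor $\{q',v\}$, and we patch there.
\end{proof}

For each $e\in C$, fix a patching $T_e$ at the edge of $e$. For $0<\epsilon\leq1$, define
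$$x(C,\epsilon)=(1-\epsilon)x^{F(C)}+\frac\epsilon{|C|}\sum_{e\in C}x^{T_e}.$$
This point has deficit $\epsilon$ on $C$, and its image under $\sigma$ has total weight $2\epsilon$ outside $F(C)$.

\begin{definition}[Deep cycle]
A cycle $Z\in\CC_1^*$ is \emph{$\epsilon$-deep} for $f$ if $|Z|\geq(n+1)/2$, $h(Z)<0$, and $-h(Z)>\frac\epsilon nM_e$ for all $e\in Z$.
\end{definition}

\begin{lemma}\label{lem:notdeep}
Let $f$ be valid and let $C\in\CC_1^*$ with $(n+1)/2\leq|C|\leq n-3$. If neither $C$ nor $\rev C$ is $\epsilon$-deep for $f$, then $x(C,\epsilon)\in P(f)$.
\end{lemma}
\begin{proof}
Write $x=x(C,\epsilon)$. By concavity and \eqref{eq:tour}, we have $f(x;Z)\geq0$ whenever $f(x^{F(C)};Z)\geq0$. By part 3 of Lemma~\ref{lem:valid}, this leaves only the case where $Z\in\{C,\rev C\}$ and $h(Z)<0$. Then $M_e>0$ for all $e\in Z$ by part 2, and concavity gives
$$f(x;Z)\geq h(Z)+\frac\epsilon{|Z|}\sum_{e\in Z}M_e\geq h(Z)+\frac\epsilon n\max_{e\in Z}M_e.$$
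The last expression is nonnegative because $Z$ is not $\epsilon$-deep.
\end{proof}

\subsection{Reduction to a single scale}

\begin{proposition}\label{prop:scale}
Let $f$ be valid and let $0<\epsilon\leq1$. There is a normalized vector $a$ such that $a(C)<-\epsilon^2/n^5$ for every cycle $C$ that is $\epsilon$-deep for $f$.
\end{proposition}
\begin{proof}
If there is no deep cycle, take $a=0$. Otherwise, put $\eta=\epsilon/n$, let $C_0$ be a deep cycle minimizing $h$, and let $\mu=-h(C_0)>0$.

We first show that every deep cycle $C$ satisfies
\begin{equation}\label{eq:scale}
-h(C)>\eta\mu/n.
\end{equation}
Since $|C|+|C_0|\geq|N_1|+2$, the two cycles have $r\geq2$ common nodes. Let these be $v_1,\ldots,v_r$ in their order on $C$, with $v_{r+1}=v_1$. Let $Z_i\in\CC_1$ consist of the path of $C$ from $v_i$ to $v_{i+1}$, followed by the path of $C_0$ from $v_{i+1}$ to $v_i$. The $r$ paths taken from $C_0$ form a closed walk along $C_0$, which traverses it some number $k\geq1$ of times. Therefore
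$$\sum_{i=1}^rh(Z_i)=h(C)+k\,h(C_0)\leq-\mu,$$
and some $Z_i$ has $h(Z_i)\leq-\mu/n$. By part 1 of Lemma~\ref{lem:valid}, this cycle has at least three arcs. It contains an arc $e\in C$, and part 2 gives $M_e\geq\mu/n$. Now \eqref{eq:scale} follows from the definition of a deep cycle.

Next, let $U$ be the set of all arcs of deep cycles. Every $e\in U$ has $M_e<\mu/\eta$. By parts 1 and 2 of Lemma~\ref{lem:valid}, every cycle $Z\subseteq U$ then has $h(Z)\geq-\mu/\eta$. So the lengths $h_{ij}+\mu/\eta$ admit no negative cycle in $U$, and there is $p\in\RR^{N_1}$ such that the numbers $h'_{ij}=h_{ij}+p_i-p_j$ satisfy $h'_{ij}\geq-\mu/\eta$ on $U$. Each arc of $U$ lies on a cycle $C\subseteq U$ with $h'(C)=h(C)<0$. It follows that $|h'_{ij}|\leq n\mu/\eta$ on $U$.

For each edge with at least one of its arcs in $U$, choose such an arc $ij$ and set
$$a_{ij}=-a_{ji}=\frac{\eta}{n^2\mu}\,h'_{ij}.$$
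Set $a=0$ elsewhere. All entries of $a$ are at most $1/n$ in absolute value, so $a$ is normalized. Since $h'_{ij}+h'_{ji}\geq0$, we have $a\leq\frac\eta{n^2\mu}h'$ on all of $U$. By \eqref{eq:scale}, every deep cycle satisfies $a(C)<-\eta^2/n^3=-\epsilon^2/n^5$.
\end{proof}

\subsection{The intersection of $t$ potential systems}

\begin{theorem}\label{thm:general}
Let $n$ be large, let $f^1,\ldots,f^t$ be valid potential systems, and let $P=\bigcap_sP(f^s)$. Put
$$\epsilon=\min\big\{1,\ 2n^{5/2}\,2^{-c_0n/(2t)}\big\}.$$
Then $x(C,\epsilon)\in P$ for some $C\in\CC_1^*$ with $|C|\leq n-3$. In particular, $\depth(P)\leq\epsilon$.
\end{theorem}
\begin{proof}
If $\epsilon=1$, then $x(C,\epsilon)$ is an average of tours and any $C$ works. Otherwise, let $a^s$ be given by Proposition~\ref{prop:scale} for $f^s$. By Lemma~\ref{lem:long}, there is a cycle $C$ with $(n+1)/2\leq|C|\leq n-3$ and
$$|a^s(C)|=|a^s(\rev C)|\leq4\cdot2^{-c_0n/t}=\epsilon^2/n^5\quad\textup{for all}\ s.$$
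Neither $C$ nor $\rev C$ is $\epsilon$-deep for any $f^s$, and Lemma~\ref{lem:notdeep} completes the proof.
\end{proof}

The point $x(C,\epsilon)$ satisfies $x_{ij}+x_{ji}\leq1$ for all $ij\in A$, so adding these inequalities does not affect the theorem. With integer data, a small margin turns into large coefficients.

\begin{corollary}\label{cor:bigM}
Let $n$ be large and let $M\geq1$.
\begin{enumerate}
\item Let $P=\bigcap_{s\leq t}P(f^s)$, where the $f^s$ are valid potential systems whose coefficients $\alpha,\beta,\gamma$ are integers in $[-M,M]$. If $\sigma(P)$ contains no incidence vector of a disconnected 2-factor, then $M\geq2^{c_0n/t}/(16n)$.
\item For every $t\geq2$, such systems exist with $M=O\big(2^{O(n/t)}+(n\log n)/t\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
1. For the system $f^s$, the numbers $h^s_{ij}$ lie in $\frac12\ZZ\cap[-2M,2M]$. Put $a^s_{ij}=-a^s_{ji}=h^s_{ij}$ for $i<j$. Then $a^s\leq h^s$ by part 1 of Lemma~\ref{lem:valid}, and $a^s/(2Mn)$ is normalized. Lemma~\ref{lem:long} gives a cycle $C$ with $|C|\leq n-3$ and $|a^s(C)|\leq8Mn\,2^{-c_0n/t}$ for all $s$.

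If the claimed bound fails, this is less than $\frac12$, and so $a^s(C)=0$. Hence $h^s(C)\geq0$ and $h^s(\rev C)\geq0$ for all $s$. Together with part 3 of Lemma~\ref{lem:valid}, this yields $x^{F(C)}\in P$, a contradiction.

2. Take the vectors of Proposition~\ref{prop:construction} for $\tau=\lfloor t/2\rfloor$ and their transposes, which give positive depth. Multiply \eqref{eq:dl} by their common denominator $M$ and rescale $u$.
\end{proof}

\section{Comparing linear programming bounds}\label{sec:costs}

For a polytope $P\subseteq P_\ap$ and a cost vector $c\in\RR^A$, let $z(P)=\min\{c^\top x\tq x\in P\}$. Costs in $\{1,2\}$ satisfy the triangle inequality, so the instances below are metric.

\begin{corollary}\label{cor:costs}
Let $n$ be large and let $P=\bigcap_{s\leq t}P(f^s)$ for valid potential systems $f^s$. There is a symmetric $c\in\{1,2\}^A$ such that
$$z(P_\ap)=n,\qquad z(P_\dl(\overline D))\geq n+\tfrac12,\qquad z(P)\leq n+4n^{5/2}\,2^{-c_0n/(2t)}.$$
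If all the systems are $d$-DL formulations, there is such a $c$ with the last inequality replaced by $z(P)\leq n+2c_3\min\{2^{-c_0n/t},\,t/(n\log n)\}$.
\end{corollary}
\begin{proof}
Take $C$ from Theorem~\ref{thm:general}, or from \eqref{eq:smallimb} for the second assertion. Give cost 1 to both arcs of each edge of $F(C)$, and cost 2 to all other arcs. The cost of $x\in P_\ap$ is $n$ plus the weight of $\sigma(x)$ outside $F(C)$. This gives $z(P_\ap)=n$. The bounds on $z(P)$ follow from the point $x(C,\epsilon)$ and from part 1 of Proposition~\ref{prop:imbalance}, respectively.

By the degree equations, $\sigma(x)$ has total weight $n$ and weight at most $|\tilde C|$ on $\tilde C$. Its weight outside $F(C)$ is therefore at least $w_x(C)$. On the closure this is at least $\frac12$, by Observation~\ref{obs:closure}.
\end{proof}

In particular, for any fixed collection of $o(n/\log n)$ valid potential systems, there is a symmetric metric instance on which it closes only a fraction $n^{-\omega(1)}$ of the gap between the assignment bound and the bound of the DL closure.

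\section{Final remarks}

We have determined the depth attainable with $t$ parametric DL formulations, up to constant factors and the constant in the exponent. We have not tried to optimize these constants, and the correct one in the exponent remains open.

Our upper bounds for $t\geq2$ apply to collections chosen before the costs are known. If a particular subtour $C$ has to be cut off, the canonical vectors of one arc of $C$ and of its reverse already force a deficit of at least $\frac12$ on $C$. The results therefore support the dynamic choice of parameters proposed in \cite{AM}. For symmetric costs, they suggest adding parameters in transposed pairs.

Following \cite{AM}, we have not imposed bounds on the potentials. Theorem~\ref{thm:general} does not cover constraints that link $u_i$ to the arcs at the depot, such as the lifted bounds of \cite{DL}, nor inequalities that involve several copies of $u$ at once. We do not know whether the exponential decay persists in those settings.

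\begin{thebibliography}{99}

\bibitem{AM} G.~Angulo and D.~A. Mor\'an~R. On parametric formulations for the Asymmetric Traveling Salesman Problem. arXiv:2411.13758, 2024.

\bibitem{BG} T.~Bekta\c{s} and L.~Gouveia. Requiem for the Miller--Tucker--Zemlin subtour elimination constraints? \emph{European Journal of Operational Research}, 236:820--832, 2014.

\bibitem{CJ} L.~N. Coregliano and F.~G. Jeronimo. Tighter bounds on the independence number of the Birkhoff graph. arXiv:2007.05841, 2020.

\bibitem{DL} M.~Desrochers and G.~Laporte. Improvements and extensions to the Miller--Tucker--Zemlin subtour elimination constraints. \emph{Operations Research Letters}, 10:27--36, 1991.

\bibitem{GG} B.~Gavish and S.~C. Graves. The travelling salesman problem and related problems. Working paper, Operations Research Center, MIT, 1978.

\bibitem{GHK} P.~Gopalan, G.~Hu, S.~Kopparty, S.~Saraf, C.~Wang, and S.~Yekhanin. Maximally recoverable codes for grid-like topologies. In \emph{Proceedings of SODA}, pages 2092--2108, 2017.

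\bibitem{GP} L.~Gouveia and J.~M. Pires. The asymmetric travelling salesman problem and a reformulation of the Miller--Tucker--Zemlin constraints. \emph{European Journal of Operational Research}, 112:134--146, 1999.

\bibitem{KLR} D.~Kane, S.~Lovett, and S.~Rao. The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes. In \emph{Proceedings of FOCS}, 2017. Numbering refers to arXiv:1702.05773.

\bibitem{KST} T.~K\H{o}v\'ari, V.~T. S\'os, and P.~Tur\'an. On a problem of K.~Zarankiewicz. \emph{Colloquium Mathematicum}, 3:50--57, 1954.

\bibitem{MTZ} C.~E. Miller, A.~W. Tucker, and R.~A. Zemlin. Integer programming formulation of traveling salesman problems. \emph{Journal of the ACM}, 7:326--329, 1960.

\bibitem{PS} M.~Padberg and T.-Y. Sung. An analytical comparison of different formulations of the travelling salesman problem. \emph{Mathematical Programming}, 52:315--357, 1991.

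\end{thebibliography}

\end{document}
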